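# Exact dimensionality thresholds for nonparametric marginal screening by response-calibrated empirical likelihood

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many features can be screened from $n$ observations when the response $Y$ has mean zero and the aim is to retain the features with nonzero marginal regression $\mathbb E(Y|X_j)$. We add to local empirical likelihood a second multiplier, which holds the distribution of the response in place. Suppose that $Y$ has a fixed law with finite first moment, that the laws of the target pairs $(X_j,Y)$ lie in a fixed family that is totally bounded in total variation, and that $\exp\{o(n/\log n)\}$ features are to be kept. Then the threshold is $\log p=nI_*$, where $I_*$ is the Kullback–Leibler distance from the family to mean independence with the response law held fixed. Our statistic succeeds below this threshold, and above it every procedure fails for some configuration of the other features. No smoothness or density condition is needed. For Hölder marginal regressions of polynomially vanishing size, with design densities bounded below and sub-Weibull responses, the same statistic attains the minimax dimensionality with its exact constant. These results sharpen the screening guarantees of Chang, Tang and Wu (2016).

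*Key words and phrases.* Empirical likelihood, information projection, mean independence, minimax threshold, sure independence screening.

## 1. Introduction

When a regression has far more features than observations, a common first step is to score each feature separately and discard those with low scores. Fan and Lv (2008) gave conditions under which this step keeps all relevant features of a linear model. Later scores include marginal spline fits [Fan, Feng and Song (2011)], distance correlation [Li, Zhong and Zhu (2012)], marginal empirical likelihood [Chang, Tang and Wu (2013)], martingale difference correlation [Shao and Zhang (2014)] and projection correlation [Liu et al. (2022)]. Their guarantees are sufficient conditions on the growth of $\log p$. Sharp selection boundaries are known in structured Gaussian models; see, for example, Butucea and Stepanova (2017).

The work closest to this paper is Chang, Tang and Wu (2016), cited below as CTW. They score $X_j$ by a kernel empirical likelihood ratio for the hypothesis that $f_j(x)=\mathbb E(Y|X_j=x)$ vanishes. They assume smoothness $\varrho$, tails of order $\exp(-Kt^\gamma)$, and signals $\|f_j\|_\infty\ge c_1n^{-\kappa}$ with $\kappa<\varrho/(2\varrho+2)$. Their Theorem 1 gives sure screening at thresholds of smaller order than $n^{1-2\kappa-2\kappa/\varrho}$. For sub-Gaussian responses and exactly null inactive features, their results give exact selection when

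$$\log p=o\big(n^{\min\{1/2-\kappa-\kappa/\varrho,\ 1/3-\kappa/(3\varrho)\}}\big).\tag{1.1}$$

We replace these sufficient conditions by exact thresholds. The starting point is that all $p$ marginal problems share one response, so its distribution can be learned without any cost for multiplicity. Building this into the empirical likelihood gives three results.

First, we prove a finite-sample screening theorem that needs only $\mathbb EY=0$ and $0<\mathbb E|Y|<\infty$. We also prove a converse for every joint law of a feature and such a response.

Second, the two bounds meet when the response law is fixed and the target laws lie in a fixed totally bounded family. The threshold is then an explicit information number, which is positive for each law with nonzero marginal regression. To our knowledge, no such law-by-law threshold was known for marginal mean screening. Its converse concerns the marginal target: the competing features have zero marginal regression but may depend on $Y$ in other ways.

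Third, under the assumptions of CTW and in the wider range $0<\kappa<\varrho/(2\varrho+1)$, we replace (1.1) by a threshold of order $n^{1-2\kappa-\kappa/\varrho}(\log n)^{-2/\gamma}$, subject to a mild limit on the number of targets. We find its constant and show that no procedure improves it, even when $\mathbb E(Y|\mathbf X)$ depends on one variable only.

Several tools are borrowed. The dual form of empirical likelihood comes from Owen (1988) and Mykland (1995), and its large deviation optimality was studied by Kitamura (2001). Proposition 1 is an explicit case of the duality between log-optimal e-variables and reverse information projections [Grünwald, de Heide and Koolen (2024), Larsson, Ramdas and Ruf (2025a, 2025b)], and its proof uses their first-order argument. Lemma 1 is the universal portfolio argument of Cover (1991) and Blum and Kalai (1999); see Orabona and Jun (2024) for its use in concentration. The converses follow the strong converse method of Wolfowitz (1957). Extremal constants of the kind in Section 3.1 appear in sup-norm testing [Lepski and Tsybakov (2000), Dümbgen and Spokoiny (2001)].

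Section 2 gives the statistic and the general theory. Section 3 treats special models, and Section 4 discusses limitations. The remaining proofs are in the Appendix.

## 2. Main results

### 2.1. Methods

Let $(\mathbf X_i,Y_i)$, $i=1,\dots,n$, be independent copies of $(\mathbf X,Y)$, with $\mathbf X\in[0,1]^p$. Real-valued features can first be mapped into $[0,1]$ by a strictly increasing function. Throughout,

$$\mathbb EY=0,\qquad 0<\mathbb E|Y|<\infty.\tag{2.1}$$

The law may change with $n$, and the features may be arbitrarily dependent. Write $\nu$ for the law of $Y$ and $P_j$ for that of $(X_j,Y)$. The target is a set $\mathcal S$ of $s$ features. In CTW it consists of the variables on which $\mathbb E(Y|\mathbf X)$ depends; we use only its marginal properties.

For a bounded weight $\omega$ and $Z_i=\omega(X_{ij})Y_i$, the log empirical likelihood ratio is $\max_\lambda\sum_i\log(1+\lambda Z_i)$. If $Z_i$ has a fixed law that is unbounded on both sides, positivity forces $\lambda\to0$. The ratio is at most $|\lambda||\sum_iZ_i|$, so it is $o(n)$ however strong the signal. We remove this obstruction by replacing the constant $1$ with a function $a(Y_i)$, which acts as a multiplier for the constraint that $Y$ has law $\nu$.

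Let $n\ge21$ and $k=\lceil\log n\rceil\ge4$. A *window* is an interval $[i/n,i'/n]$ with integers $0\le i<i'\le n$, divided into $k$ equal subintervals. Divide $[-n,n]$ into *cells* at the points $0$ and $\pm k^{-1}(1+1/k)^l$, $l\ge0$, assigning $0$ to the cell on its right. There are $O(k^2)$ cells. If $u(y)$ is the supremum of $|\cdot|$ over the cell containing $y$, then

$$|y|\le u(y)\le\max\{1/k,(1+1/k)|y|\}.$$

Put $y^\circ=y\mathbf 1(|y|\le n)$ and let $B>0$. A pair $(a,\lambda)$ is *admissible* if it has the following properties.

- The function $\lambda$ is constant on each subinterval of some window, vanishes outside that window, and satisfies $|\lambda|\le B$.
- The function $a$ is constant on each cell, where $0\le a\le1+Bu$, and equals $1$ outside $[-n,n]$.
- The function $w(x,y)=a(y)+\lambda(x)y^\circ$ is nonnegative on $[0,1]\times\mathbb R$.

With $z=a-1$ and $\psi(z)=z^2/(1+|z|)$, the *response-calibrated* statistic is

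$$L_j=\max_{(a,\lambda)\text{ admissible}}\ \sum_{i=1}^n\Big[\log w(X_{ij},Y_i)-z(Y_i)-\frac1k\psi\{z(Y_i)\}\Big].\tag{2.2}$$

The last term allows for the error in estimating $\nu$. Since $\psi$ is convex, each window gives a concave program in $O(\log^2n)$ variables with linear constraints. We select

$$\widehat{\mathcal M}_{\gamma_n}=\{j:L_j\ge\gamma_n\},$$

or keep a prescribed number of features with the largest $L_j$. The statistic is nondecreasing in $B$. The asymptotic results use

$$\widehat B=\min\Big\{k,\ 3\Big/\Big(n^{-1}\sum_i|Y_i|\Big)\Big\},$$

so the ranking needs no knowledge of smoothness, signal size or tails.

### 2.2. Theoretical properties

Let $\mathcal N(\nu)$ be the set of laws $Q$ on $[0,1]\times\mathbb R$ under which $Y\sim\nu$ and $\mathbb E_Q(Y|X)=0$. For a law $P$ with response marginal $\nu$, define

$$I(P)=\inf_{Q\in\mathcal N(\nu)}\mathrm{KL}(P\|Q).$$

Write $y^\pm=\max(\pm y,0)$ and $f(x)=\mathbb E_P(Y|X=x)$.

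**Proposition 1.** *Under (2.1),*

$$I(P)=\max_{b,\theta,v}\ \mathbb E_P\big[\log\{b(Y)+\theta Y^-+v(X)Y\}-b(Y)-\theta Y^-+1\big],\tag{2.3}$$

*where $b\ge0$ is $\nu$-integrable, $\theta$ is a constant and $0\le v\le\theta$. Some maximizer satisfies $b\le1$, $\theta\le2/\mathbb E|Y|$ and $\mathbb E\{b(Y)+\theta Y^-\}=1$. For the corresponding $w_*=b(y)+\theta y^-+v(x)y$, there is $Q_*\in\mathcal N(\nu)$ such that*

$$P\le w_*Q_*,\qquad \mathbb E_P(1/w_*)\le1,\qquad \mathbb E_Pw_*\le1+\frac{\mathbb E|f(X)|}{\mathbb E|Y|}\le2.$$

*Moreover $I(P)=\mathbb E_P\log w_*\le\log2$, and $I(P)=0$ if and only if $f(X)=0$ almost surely.*

The population version of (2.2), and the cost of not knowing $\nu$, are

$$I_n(P)=\max_{(a,\lambda)\text{ admissible}}\mathbb E_P\Big\{\log w-z-\frac2k\psi(z)\Big\},\tag{2.4}$$

$$r_n=(1+B)\inf_{1\le T\le n}\big[k^4T+n\,\mathbb E\{|Y|\mathbf 1(|Y|>T)\}\big].$$

For fixed $\nu$ and $B$, the choice $T=\sqrt n$ gives $r_n=o(n)$. For $B\le k$, a bounded $q$th moment with $q>1$ gives $r_n=O(n^{1/q}\log^5n)$. Sub-Weibull tails bound $r_n$ by a power of $\log n$.

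In the next three statements $\epsilon\in(0,1)$ is fixed, and $c,C>0$ depend only on $\epsilon$.

**Proposition 2.** *Assume (2.1) and let $B\le k$ be nonrandom. There is a variable $\Delta\in[0,\infty]$, depending on the data only through the responses, with $\mathbb P(\Delta>t)\le C(r_n/t+1/n)$, such that for every $j$ and $t>0$,*

$$\mathbb P\{L_j<(1-\epsilon)nI_n(P_j)-\Delta\}\le\exp\{-cnI_n(P_j)/\log n\},\tag{2.5}$$

$$\mathbb P\{L_j>t+nB\,\mathbb E|f_j(X_j)|+\Delta\}\le e^{-t}.\tag{2.6}$$

The same $\Delta$ serves all features, so its tail probability is never multiplied by $p$. Work on the event $\Delta\le\epsilon\gamma_n/4$. Apply (2.5) with $\epsilon/4$ in place of $\epsilon$, noting that $(1-\epsilon/4)(1+\epsilon)\ge1+\epsilon/2$. Apply (2.6) with $t=(1-\epsilon)\gamma_n$. Union bounds then give the following theorem.

**Theorem 1.** *Assume (2.1), and let $B\le k$ and $\gamma_n>0$ be nonrandom.*

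*(i) If $nI_n(P_j)\ge(1+\epsilon)\gamma_n$ for all $j\in\mathcal S$, then*

$$\mathbb P(\mathcal S\subset\widehat{\mathcal M}_{\gamma_n})\ge1-s\,e^{-c\gamma_n/\log n}-C(r_n/\gamma_n+1/n).$$

*(ii) If $nB\,\mathbb E|f_j(X_j)|\le\epsilon\gamma_n/2$ for all $j\notin\mathcal S$, then*

$$\mathbb P(\widehat{\mathcal M}_{\gamma_n}\subset\mathcal S)\ge1-p\,e^{-(1-\epsilon)\gamma_n}-C(r_n/\gamma_n+1/n).$$

Sure screening is trivial if every feature is kept, so a converse must restrict the size of the output. A *$d$-rule* is any possibly randomized function of the whole data set that returns at most $d$ indices.

**Theorem 2.** *Let $P$ satisfy (2.1), let $1\le d<p$, and suppose that $nI(P)\le(1-\epsilon)\log(p/d)$. For every $d$-rule $\widehat{\mathcal M}$, even one that knows $P$, there are an index $J$ and a law of $(\mathbf X,Y)$ with $P_J=P$ and $f_j=0$ for all $j\ne J$, such that*

$$\mathbb P(J\in\widehat{\mathcal M})\le\frac{C\log n}{\log(p/d)}.$$

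Theorems 1 and 2 meet under the following conditions.

**(A.1)** The law $\nu$ is fixed and satisfies (2.1).

**(A.2)** The laws $P_j$, $j\in\mathcal S$, belong to a fixed family $\mathcal P$ of laws with response marginal $\nu$. The family is totally bounded in total variation, and $I_*=\inf_{P\in\mathcal P}I(P)>0$.

**(A.3)** $\max_{j\notin\mathcal S}\mathbb E|f_j(X_j)|\to0$ and $\log s=o(n/\log n)$.

By Proposition 1, any finite family of laws with nonzero marginal regressions satisfies (A.2).

**Theorem 3.** *(i) Assume (A.1)–(A.3) and take $B=\widehat B$. If $\limsup n^{-1}\log p<\tau<I_*$, then*

$$\mathbb P(\widehat{\mathcal M}_{\tau n}=\mathcal S)\to1.$$

*In particular, for any $d\ge s$, the $d$ largest statistics include all of $\mathcal S$ with probability tending to one.*

*(ii) Let $\nu$ and $\mathcal P$ be as in (A.1) and (A.2). If $\liminf n^{-1}\log(p/d)>I_*$, then for every sequence of $d$-rules there are models satisfying (A.1)–(A.3), with $s=1$ and $f_j=0$ outside $\mathcal S$, for which $\mathbb P(\mathcal S\subset\widehat{\mathcal M})\to0$.*

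Thus, for $s\le d=\exp\{o(n/\log n)\}$, the threshold is $\log p=nI_*$. One ranking attains it for all such $\nu$ and $\mathcal P$. The features may be discrete, the regressions discontinuous and the variance infinite.

## 3. Applications to some special models

### 3.1. Smooth marginal regressions with vanishing signal

For $\varrho>0$ and $r=\lceil\varrho\rceil-1$, let $\mathcal H(\varrho,K)$ be the class of functions with $|f^{(r)}(x)-f^{(r)}(x')|\le K|x-x'|^{\varrho-r}$. Fix positive constants $c_1,\gamma,K_1,\dots,K_6$ with $K_2\le1$, and fix $\sigma\in(0,\infty]$.

**(B.1)** For $j\in\mathcal S$, the feature $X_j$ has density at least $K_2$ on $[0,1]$, $f_j\in\mathcal H(\varrho,K_1)$, and $\|f_j\|_\infty\ge\delta_n=c_1n^{-\kappa}$. Here $0<\kappa<\varrho/(2\varrho+1)$.

**(B.2)** $\mathbb P(|Y|\ge t)\le K_3\exp(-K_4t^\gamma)$ for $t>0$, and $\mathbb E(Y^2|X_j)\le\sigma^2$ for $j\in\mathcal S$.

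**(B.3)** For each $j\notin\mathcal S$, either $f_j=0$, or $\|f_j\|_\infty\le K_5n^{-\eta}$ and $\mathbb E(Y^2|X_j)\ge K_6$. Here $\eta>\kappa+\kappa/(2\varrho)$ is fixed.

For $\kappa>0$, the assumptions of Theorems 1 and 2 of CTW imply these conditions with $\sigma=\infty$. We need neither smoothness of the design densities nor an upper bound on them. Define

$$A_\varrho=\inf\Big\{\int_0^\infty\phi^2:\ \phi\in\mathcal H(\varrho,1)\text{ on }[0,\infty),\ \phi(0)=\|\phi\|_\infty=1\Big\}.$$

For $\varrho\le1$ the minimizer is $(1-t^\varrho)^+$, and $A_\varrho=2\varrho^2/\{(\varrho+1)(2\varrho+1)\}$. Put $h_n=(\delta_n/K_1)^{1/\varrho}$ and

$$\Gamma_n=\frac{A_\varrho K_2\,n\delta_n^2h_n}{2\sigma_n^2},\qquad \sigma_n=\begin{cases}\sigma,&\sigma<\infty,\\ \{K_4^{-1}\log(1/h_n)\}^{1/\gamma},&\sigma=\infty.\end{cases}$$

**Theorem 4.** *(i) Assume (2.1), (B.1), (B.2) and $\log s=o(\Gamma_n/\log n)$. Take $B=\widehat B$ and $0<\tau<1$. Then $\mathbb P(\mathcal S\subset\widehat{\mathcal M}_{\tau\Gamma_n})\to1$. If also (B.3) holds and $\limsup\Gamma_n^{-1}\log p<\tau$, then $\mathbb P(\widehat{\mathcal M}_{\tau\Gamma_n}=\mathcal S)\to1$.*

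*(ii) If $\liminf\Gamma_n^{-1}\log(p/d)>1$, then for every sequence of $d$-rules there are models satisfying (2.1) and (B.1)–(B.3) for large $n$, with $\mathcal S=\{J\}$ and $\mathbb E(Y|\mathbf X)=f_J(X_J)$, for which $\mathbb P(J\in\widehat{\mathcal M})\to0$.*

For example, take $\varrho=1$, $\gamma=2$ and $\sigma=\infty$. At $\kappa=1/5$, condition (1.1) allows $\log p=o(n^{1/10})$, whereas $\Gamma_n\asymp n^{2/5}/\log n$. The range $1/4\le\kappa<1/3$, which CTW exclude, is now covered. Part (ii) shows that the logarithmic factor cannot be removed when only the unconditional tail of $Y$ is controlled.

### 3.2. Additive and index models with heavy-tailed errors

Consider an additive, single-index or multiple-index model with finitely many contributing variables, whose joint law with $Y$ is fixed and satisfies (2.1). Suppose that these variables have nonzero marginal regressions and that all others have $f_j=0$. Theorem 3 applies with a finite family $\mathcal P$. The ranking is therefore consistent whenever $\limsup n^{-1}\log p<\min_{j\in\mathcal S}I(P_j)$.

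The information can sometimes be evaluated. If $Y$ takes two values, mean independence is independence, and $I(P)$ is the mutual information. If $X$ determines the sign of $Y$, the best choice in (2.3) is $v(X)=\theta\mathbf 1(Y>0)$. Maximizing over $b$ pointwise then gives

$$I(P)=\max_{\theta\ge0}\mathbb E\big\{\log\max(1,\theta|Y|)+\min(1,\theta|Y|)-\theta|Y|/2\big\}.$$

For a standard Laplace response the maximum is at $\theta=1/\log2$, and $I(P)=\int_{\log2}^\infty t^{-1}e^{-t}\,dt\approx0.379$. This holds even if $X$ is a strictly increasing function of $Y$, when the mutual information is infinite.

## 4. Discussion

Theorem 3 is exact for each fixed family of laws, while Theorem 4 is exact in the worst case over a Hölder class. For an arbitrary sequence of vanishing signals we do not claim that $I_n(P)/I(P)\to1$.

In the models behind Theorems 2 and 3(ii), features with zero marginal regression may be jointly informative about $Y$. Those converses therefore leave room for methods that exploit an additional sparsity assumption on $\mathbb E(Y|\mathbf X)$. Theorem 4(ii) holds under that assumption as well.

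Like CTW, we take the mean of $Y$ to be known. The error term $r_n/\gamma_n+1/n$ in Theorem 1 is not exponentially small, unlike their bounds under sub-Weibull tails, and we have not optimized the conditions on $s$. The numerical performance of (2.2) is not studied here.

## Appendix: Proofs

### A.1. Two lemmas

**Lemma 1.** *Let $Z_1,\dots,Z_n$ be i.i.d., and let $V$ be a linear space of integrable functions of dimension at most $D$. With probability at least $1-e^{-t}$, every nonnegative $w\in V$ satisfies*

$$\sum_i\log w(Z_i)\le n(\mathbb Ew-1)+t+D\log(n+1)+1.$$

*Proof.* Identify functions that agree almost surely. Since $V$ is finite-dimensional, this affects their sample values only on one null event. The set $\mathcal K=\{w\in V:w\ge0\text{ a.s.},\ \mathbb Ew=1\}$ is compact and convex, and we may assume it is nonempty. By separability, almost surely all its members are nonnegative at the sample points.

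Let $\Pi$ be the uniform distribution on $\mathcal K$ in its affine hull. The variable $M=\int\prod_iw(Z_i)\,\Pi(dw)$ has mean one. For $w\in\mathcal K$, the set $(nw+\mathcal K)/(n+1)$ has $\Pi$-mass at least $(n+1)^{-D}$. Hence

$$M\ge(n+1)^{-D}\Big(\frac n{n+1}\Big)^n\prod_iw(Z_i)\ge e^{-1}(n+1)^{-D}\prod_iw(Z_i).$$

Markov's inequality proves the claim on $\mathcal K$. For general $w$, rescale and use $\log\mathbb Ew\le\mathbb Ew-1$. The case $\mathbb Ew=0$ is trivial. ∎

**Lemma 2.** *There is a function $\Delta_0\in[0,\infty]$ of the responses, with $\mathbb P(\Delta_0>t)\le C(r_n/t+1/n)$, such that every admissible pair satisfies*

$$n\mathbb E\Big\{z+\frac{\psi(z)}{4k}\Big\}-\Delta_0\le\sum_i\Big[z(Y_i)+\frac{\psi\{z(Y_i)\}}k\Big]\le n\mathbb E\Big\{z+\frac{2\psi(z)}k\Big\}+\Delta_0.$$

*Proof.* For a given cell, let $N$ be the number of responses in it and $\mu=\mathbb EN$. By Bernstein's inequality, outside an event of probability $Ck^2e^{-2k}\le C/n$, all cells satisfy

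$$|N-\mu|\le2\sqrt{k\mu}+k\le\mu/2+3k.$$

Set $\Delta_0=\infty$ on the exceptional event. The arithmetic–geometric mean inequality gives $2|z|\sqrt{k\mu}\le\mu\psi(z)/(4k)+4k^2(1+|z|)$. Use the first bound on $|N-\mu|$ for the term $z$, and the second for $\psi(z)/k$. Since $\psi(z)\le|z|$,

$$\big|(N-\mu)\{z+\psi(z)/k\}\big|\le\frac{3\mu\psi(z)}{4k}+5k^2(1+|z|).$$

Choose $T$ attaining the infimum in $r_n$ within a factor of two. Over the cells with $u\le2T$, the last terms sum to at most $Ck^4(1+B)T$. On the other cells, $|y|>T$ and $|z+\psi(z)/k|\le4(1+B)|y|$. So off the exceptional event the claim holds with

$$\Delta_0=Ck^4(1+B)T+4(1+B)\Big[\sum_i|Y_i|\mathbf 1(|Y_i|>T)+n\mathbb E\{|Y|\mathbf 1(|Y|>T)\}\Big].$$

This expression has mean at most $Cr_n$, and Markov's inequality completes the proof. ∎

### A.2. Proof of Proposition 1

Put $m=\mathbb EY^-=\mathbb E|Y|/2$. The triples $(b,\theta,v)$ form a convex cone. Each defines

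$$w=b(y)+v(x)y^++\{\theta-v(x)\}y^-\ge0,\qquad \pi=\mathbb Eb(Y)+\theta m,$$

and $\mathbb E_Qw=\pi$ for every $Q\in\mathcal N(\nu)$. The objective in (2.3) is $F=\mathbb E_P\log w-\pi+1$.

*Existence of a maximizer.* If $F>-\infty$, rescaling the triple so that $\pi=1$ does not decrease $F$, and it gives $\theta\le1/m$. Replacing $b$ by $\min(b,1)$ does not decrease $F$ either, because $\log(b+q)-b$ decreases in $b\ge1$ for $q\ge0$. We may therefore restrict to $0\le b\le1$ and $0\le v\le\theta\le1/m$.

This is a closed bounded convex subset of $L^2(\nu)\times\mathbb R\times L^2(P_X)$, where $P_X$ is the law of $X$. On it $w\le1+|y|/m$, so $F$ is upper semicontinuous by Fatou's lemma. Being concave, $F$ is weakly upper semicontinuous and attains its maximum. The maximizer is optimal over the whole cone, so it has $\pi=1$. Its value is at least that of $w=1$, so $w_*>0$ $P$-almost surely.

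Add $t$ times any other triple $(b',\theta',v')$ and let $t\downarrow0$. Optimality and Fatou's lemma give

$$\mathbb E_P(w'/w_*)\le\pi'.\tag{P.1}$$

*Construction of $Q_*$.* Let $Q_0=P/w_*$. Taking $w'$ to be indicators of sets of responses in (P.1) shows that the response marginal of $Q_0$ is at most $\nu$. Call the difference $\nu_0$. In particular, $\mathbb E_P(1/w_*)\le1$.

Define the finite signed measure $\mu(A)=\int\mathbf 1_A(x)y\,dQ_0$. Let $\mu^\pm$ be its Jordan parts, with total masses $\|\mu^\pm\|$, and let $U$ be its positive Hahn set. Taking $w'=y^-+\mathbf 1_U(x)y$ in (P.1) gives

$$\zeta:=\int y^-d\nu_0-\|\mu^+\|\ge0.$$

Since $\int y\,d\nu_0=-\mu([0,1])$, we also have $\int y^+d\nu_0=\|\mu^-\|+\zeta$.

Let $\mathsf d_0$ be the point mass at $0$, and define a measure $Q_1$ with response marginal $\nu_0$ as follows. For $y<0$, draw $x$ from the normalization of $\mu^++\zeta\mathsf d_0$. For $y>0$, draw it from the normalization of $\mu^-+\zeta\mathsf d_0$. For $y=0$, put $x=0$. If either measure is zero, $\nu_0$ does not charge the corresponding half-line. Then $\int\mathbf 1_A(x)y\,dQ_1=-\mu(A)$. Hence $Q_*=Q_0+Q_1\in\mathcal N(\nu)$ and $P\le w_*Q_*$.

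*Conclusion.* The last inequality gives $\mathrm{KL}(P\|Q_*)\le\mathbb E_P\log w_*$. For any $Q\in\mathcal N(\nu)$, Jensen's inequality gives

$$\mathbb E_P\log w_*\le\mathrm{KL}(P\|Q)+\log\mathbb E_Qw_*=\mathrm{KL}(P\|Q).$$

This proves (2.3) and shows that $Q_*$ attains the infimum. So $I(P)=0$ exactly when $P\in\mathcal N(\nu)$. Finally,

$$\mathbb E_Pw_*=1+\mathbb E(vf)\le1+\theta\,\mathbb E|f|/2\le1+\mathbb E|f|/\mathbb E|Y|\le2,$$

and Jensen's inequality yields $I(P)\le\log2$. ∎

### A.3. Proof of Proposition 2

Let $\Delta=\Delta_0+C_0r_n$ for a sufficiently large absolute constant $C_0$.

*Proof of (2.5).* The maximum $G=I_n(P_j)$ is attained, by compactness and upper semicontinuity. It is nonnegative because the pair $(1,0)$ has value zero. Let $(a,\lambda)$ be a maximizer and $W=\log w$. Its midpoint with $(1,0)$ is admissible. By convexity of $\psi$, the value of that midpoint is at least

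$$\frac G2+\mathbb E\Big\{\log\frac{1+w}2-\frac12\log w\Big\}=\frac G2+\mathbb E\log\cosh(W/2).$$

This cannot exceed $G$, so $\mathbb E\min(W^2,|W|)\le CG$.

Now consider the pair $(1-\epsilon/2)(a,\lambda)+(\epsilon/2)(1,0)$, with associated $w'$ and $W'=\log w'$. Its value in (2.4) is at least $(1-\epsilon/2)G$. Since $w'$ lies between $1$ and $w$, we have $|W'|\le|W|$. Since $\epsilon/2\le w'\le1+2kn$, we have $|W'|\le Ck$. Thus $\mathbb EW'^2\le CkG$, and Bernstein's inequality gives

$$\mathbb P\Big(\sum_iW_i'<n\mathbb EW'-\epsilon nG/2\Big)\le e^{-cnG/k}.$$

Evaluating (2.2) at this pair and using the upper bound of Lemma 2 proves (2.5).

*Proof of (2.6).* There are at most $n^2$ windows. For each one, the admissible $w$ lie in a linear space of dimension $O(k^2)$. By Lemma 1, with probability at least $1-e^{-t}$, all admissible pairs satisfy

$$\sum_i\log w(X_{ij},Y_i)\le n(\mathbb Ew-1)+t+Ck^3.\tag{P.2}$$

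Also

$$n(\mathbb Ew-1)\le n\mathbb Ez+nB\,\mathbb E|f_j(X_j)|+nB\,\mathbb E\{|Y|\mathbf 1(|Y|>n)\}.$$

The last term and $k^3$ are both at most $r_n$. The lower bound of Lemma 2 now proves (2.6). ∎

### A.4. Proof of Theorem 2

Under $\mathbb Q$, let $Y\sim\nu$ and, given $Y$, draw all features independently from $Q_*(\cdot|Y)$. Under $\mathbb P_J$, draw the $J$th feature from $P(\cdot|Y)$ instead. Then $P_J=P$ and $f_j=0$ for $j\ne J$.

The sample likelihood ratio of $\mathbb P_J$ to $\mathbb Q$ is at most $\exp(\sum_iW_i)$, where $W_i=\log w_*(X_{iJ},Y_i)$. Split according to whether $\sum_iW_i\le t$, and use $\sum_J\mathbb Q(J\in\widehat{\mathcal M})\le d$. This gives

$$\frac1p\sum_J\mathbb P_J(J\in\widehat{\mathcal M})\le\frac dp\,e^t+P^{\otimes n}\Big(\sum_iW_i>t\Big).\tag{P.3}$$

By Proposition 1, $\mathbb EW=I(P)$, $\mathbb E(W+e^{-W}-1)\le I(P)$ and $\mathbb Ee^W\le2$. On $\{W\le2k\}$ use the inequality $W^2\le2(1+W^+)(W+e^{-W}-1)$. On $\{W>2k\}$ use $W^2\le4k^2e^{-2k}e^W$. Together these give $n\mathbb EW^2\le C\{knI(P)+1\}$.

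Put $\Lambda=\log(p/d)$. We may assume $\Lambda\ge1$, as the claim is otherwise trivial. With $t=(1-\epsilon/2)\Lambda$, Chebyshev's inequality bounds (P.3) by $e^{-\epsilon\Lambda/2}+Ck/\Lambda\le C'k/\Lambda$. Some $J$ does no better than the average. ∎

### A.5. Proof of Theorem 3

We first show that, for $B=2/\mathbb E|Y|$,

$$\liminf_n\ \inf_{P\in\mathcal P}I_n(P)\ge I_*.\tag{P.4}$$

Fix $P\in\mathcal P$ and take $(b,\theta,v)$ from Proposition 1. Continuous functions are dense in $L^1$, and the meshes of our partitions tend to zero on compact sets. So there are $b_n\to b$ in $L^1(\nu)$, constant on cells and with values in $[0,1]$. Likewise there are $v_n\to v$ in $L^1(P_X)$, constant on the subintervals of the window $[0,1]$ and with values in $[0,\theta]$.

Put $a_n(y)=b_n(y)+\theta u(y)\mathbf 1(y<0)$ on $[-n,n]$, and $a_n=1$ elsewhere. For $\epsilon\in(0,1)$, the pair $(1-\epsilon)(a_n,v_n)+\epsilon(1,0)$ is admissible. For this pair, $|z|$ and $|\log w|$ are bounded by the integrable function

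$$\Psi(y)=1+\log(1/\epsilon)+B(1+3|y|).$$

Dominated convergence gives $\mathbb Ez\to0$, $k^{-1}\mathbb E\psi(z)\to0$ and

$$\mathbb E_P\log w\to\mathbb E_P\log\{\epsilon+(1-\epsilon)w_*\}\ge(1-\epsilon)I_*.$$

If the same pair is used for another $P'\in\mathcal P$, the terms in $z$ do not change. For every $K>0$,

$$|\mathbb E_P\log w-\mathbb E_{P'}\log w|\le2K\|P-P'\|_{\rm TV}+2\,\mathbb E\{\Psi\mathbf 1(\Psi>K)\}.$$

Choose $K$ large, and then a sufficiently fine finite net of $\mathcal P$, so that this bound is at most $\epsilon$. Letting $\epsilon\downarrow0$ proves (P.4).

By the law of large numbers, $2/\mathbb E|Y|\le\widehat B\le6/\mathbb E|Y|$ with probability tending to one. At both endpoints $r_n=o(n)$. With $\gamma_n=\tau n$ and a small $\epsilon$, apply Theorem 1(i) at the lower endpoint and Theorem 1(ii) at the upper one. Monotonicity of $L_j$ in $B$ gives part (i).

For part (ii), apply Theorem 2 to some $P\in\mathcal P$ with $I(P)<\liminf n^{-1}\log(p/d)$. ∎

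### A.6. Proof of Theorem 4

Write $h=h_n$ and $\delta=\delta_n$. Constants may now depend on those in (B.1)–(B.3), and all estimates are uniform in $j$. Both $nh$ and $\Gamma_n$ grow at least as a positive power of $n$. For $B\le k$, the choice $T=k^{2/\gamma}$ bounds $r_n$ by a power of $k$.

By the standard interpolation inequality, functions in $\mathcal H(\varrho,1)$ that are bounded by one on an interval of length at least one have uniformly bounded derivatives up to order $r$. They are therefore equicontinuous, which also shows that $A_\varrho>0$. Let $A(R)$ be the analogue of $A_\varrho$ on $[0,R]$. The Arzelà–Ascoli theorem, a diagonal argument and Fatou's lemma give $\liminf_{R\to\infty}A(R)\ge A_\varrho$.

*Step 1: target features.* Fix $R\ge1$ and a small $\epsilon>0$. Let $j\in\mathcal S$ and let $x_0$ maximize $|f_j|$. By reflection, assume $x_0\le1/2$. For large $n$, the function $t\mapsto f_j(x_0+ht)/f_j(x_0)$ is a competitor in the definition of $A(R)$.

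Take the largest window inside $[x_0,x_0+Rh]$. Let $\bar\phi$ be the conditional mean of $f_j(X_j)/f_j(x_0)$ on each subinterval, and zero outside the window. Then $|\bar\phi|\le1$. The window omits a length of at most $2/n=o(h)$, and its subintervals have length $o(h)$. Equicontinuity therefore gives

$$q_j:=\mathbb E\bar\phi^2(X_j)\ge K_2h\{A(R)-o(1)\}.$$

Put $\beta=\delta/\sigma_n^2$ and $\lambda=\beta\,\mathrm{sign}\{f_j(x_0)\}\bar\phi$. For large $n$,

$$\mathbb E(\lambda Y)\ge\beta\delta q_j,\qquad \mathbb E(\lambda^2Y^2)\le(1+\epsilon)\sigma_n^2\beta^2q_j.$$

The second bound is immediate if $\sigma<\infty$. If $\sigma=\infty$, split at $Y^2=(1+\epsilon/2)\sigma_n^2$. By (B.2), the part of $\mathbb EY^2$ above this level is $o(h)$.

Let $a=1$ on the cells with $\beta u\le\epsilon$, and $a=1+\beta u$ on the other cells. This pair is admissible for $B=\beta$. For large $n$, the integrand in (2.4) is at least

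$$\lambda y-\frac{\lambda^2y^2}{2(1-\epsilon)}-3\beta|y|\,\mathbf 1\big[|y|>\min\{n,\epsilon/(2\beta)\}\big].$$

On cells of the first kind, this follows from $\log(1+x)\ge x-x^2/\{2(1-\epsilon)\}$ for $|x|\le\epsilon$. On the other cells, $w\ge1$ and $z+2\psi(z)/k\le2\beta|y|$. Outside $[-n,n]$ the integrand is zero.

The last term has expectation $o(1/n)$ by (B.2), because $\kappa>0$. Hence

$$I_n(P_j)\ge\frac{\delta^2q_j}{\sigma_n^2}\Big\{1-\frac{1+\epsilon}{2(1-\epsilon)}\Big\}-o(1/n).$$

Letting $\epsilon\downarrow0$ and $R\to\infty$ gives $\liminf\min_{j\in\mathcal S}nI_n(P_j)/\Gamma_n\ge1$. Since $\beta\to0$ and $\mathbb E|Y|$ is bounded, $\mathbb P(\widehat B\ge\beta)\to1$. Theorem 1(i) now gives sure screening.

*Step 2: the other features.* By monotonicity, take $B=k$. Choose $t=\tau'\Gamma_n$ with $\limsup\Gamma_n^{-1}\log p<\tau'<\tau$. Features with $f_j=0$ are covered by (2.6). For any other $j\notin\mathcal S$, set $T=k^{2/\gamma}$ and define

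$$\varsigma(x)=\mathbb E\{Y^2\mathbf 1(|Y|\le T)|X_j=x\},\qquad U=\{x:\varsigma(x)\ge K_6/2\},$$

$$\xi(x,y)=\mathbf 1_U(x)\,f_j(x)\,y\mathbf 1(|y|\le T)/\varsigma(x).$$

For large $n$, $|\xi|\le\xi_n:=Cn^{-\eta}T\le1/2$. By construction, $\mathbb E\{Y(1-\xi)|X_j\}=f_j\mathbf 1_{U^c}$. Markov's inequality gives

$$\mathbb P(X_j\notin U)\le2K_6^{-1}\mathbb E\{Y^2\mathbf 1(|Y|>T)\}=o(n^{-2}).$$

We also have $\xi_n|z|\le\psi(z)/(4k)+k\xi_n^2(1+|z|)$ and $\mathbb E|z|\le Ck$. Every admissible pair therefore satisfies

$$\mathbb E\{w(1-\xi)\}-1\le\mathbb E\Big\{z+\frac{\psi(z)}{4k}\Big\}-\mathbb E\xi+Ck^2\xi_n^2+\frac1n.$$

The bound (P.2) holds with $w(1-\xi)$ in place of $w$, since multiplying by a fixed function does not increase dimension. Write $\xi^{(i)}=\xi(X_{ij},Y_i)$. By Hoeffding's inequality and $-\log(1-\xi)\le\xi+\xi^2$, with probability at least $1-e^{-t}$,

$$-\sum_i\log(1-\xi^{(i)})\le n\mathbb E\xi+\xi_n\sqrt{2nt}+n\xi_n^2.$$

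Add these bounds and use the lower bound of Lemma 2. With probability at least $1-2e^{-t}$,

$$L_j\le t+\Delta+Ck^2n\xi_n^2+\xi_n\sqrt{2nt}.$$

The condition on $\eta$ makes the last two terms $o(\Gamma_n)$. Since $\Delta=o_p(\Gamma_n)$ and $pe^{-t}\to0$, part (i) follows.

*Step 3: the converse.* Fix a small $\epsilon>0$. There is a smooth $\phi\in\mathcal H(\varrho,1)$ on $[0,\infty)$, supported in some $[0,R)$, with

$$\phi(0)=1,\qquad\int\phi=0,\qquad\int\phi^2\le(1+\epsilon)A_\varrho.$$

To construct it, start from a near minimizer and make four changes.

1. Multiply by $\chi(t/R_1)$, where $\chi$ is a smooth compactly supported cutoff with values in $[0,1]$ and $\chi(0)=1$. By Leibniz's rule and the derivative bounds above, the Hölder constant is at most $1+o(1)$ as $R_1\to\infty$.
2. Average $\phi(t+\cdot)$ against a narrow smooth density on the positive half-line. This increases neither the Hölder constant nor the $L^2$ norm, and changes $\phi(0)$ arbitrarily little.
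3. Subtract $(\int\phi)R_2^{-1}\chi_1(t/R_2)$, where $\chi_1$ is a smooth density supported in $(0,1)$. The $L^2$ norm and Hölder constant of this correction vanish as $R_2\to\infty$.
4. Divide by the value at zero, and dilate by a factor close to one to bring the Hölder constant down to one.

Put $f(x)=\delta\phi(x/h)$, $Z=[0,Rh]$ and $T=(1-\epsilon)\sigma_n$. Let $g\ge K_2$ be a smooth density equal to $K_2$ on $[0,1/2]$. Define $\mathbb P_J$ as follows. With probability $K_2Rh$, draw all features independently and uniformly on $Z$, and set $Y=\pm T$ with probabilities $\{1\pm f(X_J)/T\}/2$. Otherwise, draw all features independently from $g$ conditioned on $Z^c$, and set $Y=0$.

Every feature has density $g$, and $\mathbb E(Y|\mathbf X)=f(X_J)$ with $f\in\mathcal H(\varrho,K_1)$ and $f(0)=\delta$. Since $\int f=0$, we have $\mathbb EY=0$ and $f_j=0$ for $j\ne J$. Condition (B.2) holds for large $n$, because $|Y|\le T$ and $K_2Rh\le K_3\exp(-K_4T^\gamma)$.

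Let $\mathbb Q$ be the same law with fair signs. The log likelihood ratio of one observation is $W=\log\{1+f(X_J)Y/T^2\}$. Since $\|f\|_\infty/T\to0$, Taylor expansion under $\mathbb P_J$ gives

$$n\mathbb EW=\{1+o(1)\}\frac{n\mathbb Ef^2(X_J)}{2T^2}\le\frac{1+\epsilon+o(1)}{(1-\epsilon)^2}\,\Gamma_n,\qquad n\mathbb EW^2=O(\Gamma_n).$$

Choose $\epsilon$ and $\tau_1$ with $(1+\epsilon)/(1-\epsilon)^2<\tau_1<\liminf\Gamma_n^{-1}\log(p/d)$. The argument for (P.3) applies with $t=\tau_1\Gamma_n$. Its first term tends to zero by the choice of $\tau_1$, and its second by Chebyshev's inequality. This proves part (ii). ∎
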